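# Combinatorial Insights about Roommate Compatibility with a Bounded Number of Transfers per Patient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients benefit from compatible roommates, but nobody wants to be moved again and again to get them. Brandt, Büsing and Engelhardt compute the best compatibility of a ward day by day, which presumes unlimited transfers. We ask for which scoring functions this optimum can be reached with a bounded number of transfers per patient. Let all rooms have capacity $c$, and let a perfect fit be possible on every day. If a perfect fit means that roommates belong to the same class, we prove that one transfer per patient suffices for every $c$. This extends a theorem on sex-separated double rooms. We then classify all scoring functions whose perfect rooms stay perfect when a patient leaves. Either $2^{c-1}-1$ transfers per patient always suffice, or two rooms already force a number that grows linearly with the planning horizon. The first case occurs exactly if the number of rooms needed is given by a formula of sums, maxima and rounded divisions in which each patient type appears once. Even then, $c-1$ transfers can be necessary. Finally, we settle the question for instances without a perfect fit.

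## 1 Introduction

The population of a hospital ward changes every day. Roommates who are an ideal choice on Monday may have to be separated on Tuesday to make suitable places for new patients. Such transfers take nursing time and burden the patients [3]. The patient-to-room assignment problem (PRA) therefore has to weigh compatible roommates against stable rooms.

Brandt, Büsing and Engelhardt [1] measure the fit of the patients in a room by a scoring function $w$, where score $0$ is a perfect fit. Their benchmark $w^{\min}$ is the sum of the optimal scores of the single days. It is always attainable if transfers are unlimited. In many of their real instances, it is attained without any transfer.

We ask what can be guaranteed to the individual patient:

> For which scoring functions can $w^{\min}$ be attained while each patient is transferred only a bounded number of times, regardless of the size of the ward and the lengths of the stays?

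We study wards whose rooms have a common capacity $c$. If the bound is to hold for all feasible instances, only scores that ignore who shares with whom qualify. The interesting case is $w^{\min}=0$, where compatibility acts as a rule that can be met on every day. Here the answer separates scores that look alike. With age classes, one transfer per patient suffices for rooms of any size. With a bound on the age difference, no fixed number suffices, even for two double rooms.

Section 2 reviews related work and Section 3 fixes the model. In Section 4, we prove the one-transfer theorem. Section 5 identifies an obstruction to bounded transfers, and Section 6 shows that it is the only one, which gives our main result, Theorem 11. In Section 7, we prove a lower bound for large rooms and treat positive $w^{\min}$. Section 8 lists open questions.

## 2 Literature

PRA goes back to Demeester et al. [4], and most work on it concerns heuristics and integer programs. The result closest to ours is due to Brandt, Büsing and Knust [2]. They consider double rooms with sex separation and no compatibility scores. They prove that each patient has to be transferred at most once, even in a solution that minimizes the total number of transfers; see also [3]. We extend the bound of one transfer to every common capacity and any number of classes, but we do not minimize the total. We know of no earlier bound of this kind for larger rooms or for the scores of [1].

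Packing jobs with fixed time intervals into machines of capacity $c$ is also studied in scheduling and optical network design. Without moving jobs, one can stay within a factor of two of the lower bound given by the number of present jobs [5, 6]. Work on recourse allows moves and trades the number of changes per update against an approximation ratio, both for bin packing [7] and for minimum-weight perfect matchings [8, 9, 10]. In our setting the stays are known in advance, the solution must be exactly optimal, and the bound applies to every single patient.

Our classification is related to two classical results on the first-fit rule. Christen and Selkow [11] showed that first fit colours all induced subgraphs of a graph optimally, in every order, exactly if the graph has no induced path on four vertices. Coffman, Garey and Johnson [12] showed that first fit is optimal for bin packing if the item sizes and the bin size form a divisibility chain. The formulas of Section 6 combine these two patterns, and we prove that there are no others in our model. We use the following fact.

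**Twin property** (Corneil, Lerchs and Stewart Burlingham [13]). *A graph with at least two vertices and no induced path on four vertices has two vertices such that every other vertex is adjacent to both or to neither.*

## 3 Problem Definition

We use the model of [1] with periods $1,\dots,T$ and $R$ rooms of capacity $c\ge2$. Each patient $p$ is female or male and needs a bed in the periods $a_p\le t<d_p$. All stays are known in advance. An *assignment* gives each present patient a room in each period, respecting the capacities and separating the sexes. A *transfer* is a change of room between consecutive periods of a stay.

Each patient has a *type* from a finite set $\Theta$. The type records the attributes that matter for the fit, such as age or language. Any type may occur with either sex and any stay. The *profile* of a set of patients is the vector $X\in\mathbb N_0^\Theta$ that counts its types. We write $|X|$ for the sum of its entries and $\mathbf e_i$ for the profile of one patient of type $i$. Profiles are compared entrywise.

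A scoring function $w$ assigns a number to every profile with $|X|\le c$. The score of an assignment is the sum of $w$ over all rooms and periods, and $w^{\min}$ is its minimum. An assignment attains $w^{\min}$ exactly if it is optimal in every period.

Except in Section 7.2, we assume $w\ge0$ and consider the family
$$\mathcal H:=\{X\in\mathbb N_0^\Theta : |X|\le c,\ w(X)=0\}$$
of *perfect* profiles. We call $w$ and $\mathcal H$ *hereditary* if $\mathcal H$ contains all $\mathbf e_i$ and if $Y\le X\in\mathcal H$ implies $Y\in\mathcal H$. With empty rooms scored $0$, this covers the absolute age difference, the bounded age difference and all scores of Type III in [1]. A Type III score divides the patients into classes, and a room is perfect exactly if its patients belong to one class. An assignment of score $0$ is also called *perfect*.

**Definition 1.** For a hereditary scoring function $w$, let $K(w)$ be the least $K$ such that every instance with $w^{\min}=0$ has a perfect assignment that transfers each patient at most $K$ times. If there is no such $K$, let $K(w)=\infty$.

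We use one standard observation throughout. If every period lies in at most $R$ members of a family of intervals, then the intervals can be distributed over $R$ rooms so that overlapping intervals get different rooms. It suffices to treat them in order of their starts.

## 4 One transfer per patient

Imagine the beds of a ward in one long row. We first show that the occupied beds can always form an initial segment of this row, while nobody changes beds twice.

**Lemma 2.** *For any finite family of stays, let $n(t)$ be the number of patients present in period $t$. We can give these patients the positions $1,\dots,n(t)$, for every $t$, so that each patient changes position at most once.*

*Proof.* Sort the arrivals and discharges by period, with discharges first within a period, and number these *events* consecutively. Let *step* $s$ be the state directly after event $s$. Every period with a present patient corresponds to a step, so it suffices to prove the claim for steps.

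A *slot of height $j\ge 1$* is a maximal interval $[u,v)$ of steps in which at least $j$ patients are present. Then $u$ is an arrival and $v$ is a discharge. Every event is an endpoint of exactly one slot. Events strictly between $u$ and $v$ belong to higher slots, which end before $v$. If $n$ patients are present in a step, the slots containing that step have heights $1,\dots,n$. Hence, we have to fill the slots with patients so that nobody changes slots twice.

*Filling the slots.* We process the slots in order of their ends. An event is *open* until its slot is processed. A *chain* is a map from a nonempty interval of steps to patients. We maintain chains with two properties:

1. Chains start at open arrivals and end at open discharges. Every open event is an endpoint of exactly one chain.
2. In every step, the chains and the filled slots together hold exactly the present patients, each once.

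Initially, every stay is a chain.

Let $[u,v)$ be the next slot. Let $A$ be the chain on some interval $[u,v')$ and $B$ the chain on some interval $[u',v)$. No event strictly between $u$ and $v$ is open, so $u'\le u$ and $v'\ge v$. If $A=B$, we fill the slot with this chain and delete the chain. Otherwise $u'<u$ and $v'>v$. We then replace $A$ and $B$ by one chain on $[u',v')$ in one of two ways:

- *Cut $A$ at $v$.* The slot receives $A$ on $[u,v)$. The new chain follows $B$ on $[u',v)$ and $A$ on $[v,v')$.
- *Cut $B$ at $u$.* The slot receives $B$ on $[u,v)$. The new chain follows $B$ on $[u',u)$ and $A$ on $[u,v')$.

Both choices preserve the two properties. Two consecutive steps of a patient's stay end up in different slots only if a cut separates them. The first cut can do this only to the patient $x:=A(v)$, and the second only to $y:=B(u)$. We record the edge $xy$. Thus each recorded edge costs at most one change of position, and we may choose which endpoint pays.

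*The edges do not depend on the choices.* The two possible new chains have the same interval and differ only on $[u,v)$. Once the slot is processed, no event in $[u,v)$ is open. By induction, the intervals of all chains, and their values at all steps $s$ for which event $s$ is open, are independent of earlier choices. The patients $x$ and $y$ are such values.

*The edges form a forest.* Attach the set $\{p\}$ to the initial chain of $p$, and take unions when chains are merged. These sets stay disjoint, and a chain holds only patients of its set. Every new edge joins two different sets, while all earlier edges lie within sets. So no cycle arises.

We now run the procedure once to find the forest and root each tree. In a second run, we let the child endpoint of each edge pay. Every patient is the child endpoint of at most one edge. ∎

**Theorem 3.** *Every scoring function $w$ of Type III satisfies $K(w)=1$, for every capacity $c\ge2$. In particular, every feasible PRA instance with rooms of equal capacity has an assignment with at most one transfer per patient.*

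*Proof.* Group the patients by sex and class, and let $n_g(t)$ be the number of present patients of group $g$. Since $w^{\min}=0$, we have $\sum_g\lceil n_g(t)/c\rceil\le R$ for all $t$.

Apply Lemma 2 to each group, and let its positions $(\ell-1)c+1,\dots,\ell c$ form its $\ell$-th virtual room. In period $t$, group $g$ uses exactly $\lceil n_g(t)/c\rceil$ virtual rooms. Consider the maximal intervals in which a virtual room is in use. At most $R$ of them contain any period, so we can distribute them over the real rooms. A patient changes rooms only when changing position. Taking a single class gives the second statement.

To see that $K(w)\ge1$, take two rooms, three periods and one class. Let $c-1$ women stay throughout. One more woman stays in periods 1 and 2, and another in periods 2 and 3. In each of periods 1 and 3, a man needs a room. Without transfers, all $c+1$ women would share a room in period 2. ∎

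Equal capacities matter here. Take one single and one double room, a woman and a man who stay throughout, and one-period patients of alternating sex. The two long-stay patients must swap rooms after every period.

For sex separation alone, a small reserve of beds repairs this. Number the beds room by room, and apply Lemma 2 to the women from the front and to the men from the back. A room containing both sexes would contain all free beds. So, for arbitrary capacities up to $c$, one transfer per patient suffices if at least $c-1$ beds are always free.

## 5 Scoring functions that force many transfers

Let $\mathcal H$ be hereditary. For a profile $Z$, let $\chi(Z)$ be the least number of perfect profiles with sum $Z$. A perfect profile $L\le Z$ is *maximal in $Z$* if $L+\mathbf e_i\notin\mathcal H$ for every type $i$ that occurs in $Z-L$.

**Lemma 4.** *Let $L$ be maximal in $Z\ne0$, and suppose that $\chi(Z-L)\ge\chi(Z)$. For every $T$, there is an instance with $\chi(Z)$ rooms and $w^{\min}=0$ in which every perfect assignment transfers some patient at least $(T-1)/c$ times.*

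*Proof.* Let $R:=\chi(Z)$, and let women with profile $L$ stay throughout. All other patients stay for one period. In each odd period, we add men of one type who need exactly $R-1$ perfect rooms. In each even period, we add women with profile $Z-L$. Then $w^{\min}=0$.

In odd periods, the long-stay women must share a room. In even periods, they cannot: nobody could join them, and the others would need $R$ further rooms. So one of these at most $c$ women is transferred between any two consecutive periods. ∎

The case of two rooms suggests the following condition.

**Definition 5.** The family $\mathcal H$ has the *exchange property* if, for all $U,V\in\mathcal H$ and every $L$ that is maximal in $U+V$, we have $U+V-L\in\mathcal H$.

In words, if some patients fit into two rooms and we fill one room greedily, then the rest fit into the other. If the property fails, Lemma 4 applies to $Z=U+V$ with $\chi(Z)=2$.

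## 6 Classifying the scoring functions

**Definition 6.** *Room formulas* are built from variables $x_i$, $i\in\Theta$, by the operations
$$G+G',\qquad \max\{G,G'\},\qquad \lceil G/m\rceil\quad(m\ge2\text{ an integer}),$$
where no variable is used twice. A room formula $F$ *describes* $\mathcal H$ if it uses every variable and $\mathcal H=\{X:F(X)\le1\}$. Its *depth* $\delta(F)$ is the largest number of maxima and divisions that enclose one variable.

For example, age classes are described by $\sum_i\lceil x_i/c\rceil$. The formula $\max\{x_1,x_2\}$ describes double rooms with at most one patient of each of two types. The formula
$$\big\lceil(\lceil x_1/2\rceil+x_2)/2\big\rceil+x_3$$
describes four-bed rooms in which a patient of type 2 blocks two beds and a patient of type 3 needs a room alone.

We first show that a room formula bounds the number of transfers. We then derive a room formula from the exchange property.

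### 6.1 From room formulas to assignments

**Lemma 7.** *Let $F$ describe $\mathcal H$. Let $Z^{\mathrm f}(t)$ and $Z^{\mathrm m}(t)$ be the profiles of the women and men present in period $t$. A perfect assignment exists if and only if*
$$F(Z^{\mathrm f}(t))+F(Z^{\mathrm m}(t))\le R\quad\text{for all }t.\tag{1}$$
*In this case, there is one with at most $2^{\delta(F)}-1$ transfers per patient. Moreover, $\delta(F)\le c-1$.*

*Proof.* By induction, room formulas satisfy $F(0)=0$ and $F(X+Y)\le F(X)+F(Y)$. Hence $F\le\chi$, and (1) is necessary.

For the converse, consider the patients of one sex whose types occur in a formula $F$, with profiles $Z(t)$. We construct intervals of periods, called *units*, and place every present patient in a unit containing the current period, so that:

- exactly $F(Z(t))$ units contain period $t$;
- the occupants of each unit always have a profile with $F\le1$;
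- each stay splits into at most $2^{\delta(F)}$ intervals, each spent in one unit.

For $F=x_i$, every stay is a unit. For $F=G+G'$, we take the units of both subformulas.

For $F=\max\{G,G'\}$, we treat units as stays and apply Lemma 2 to the units of $G$ and, separately, to those of $G'$. A patient whose unit has position $j$ gets *level* $j$. For $F=\lceil G/m\rceil$, we apply Lemma 2 to the units of $G$ and give such a patient level $\lceil j/m\rceil$.

In both cases, all levels in period $t$ are at most $F(Z(t))$. The patients of one level have a profile with $F\le1$; for divisions this follows from the subadditivity of $G$. The new units are, for each $\ell\ge1$, the maximal intervals on which $F(Z(t))\ge\ell$, and they hold the patients of level $\ell$. Each old unit changes position at most once, so the number of intervals per stay at most doubles.

If (1) holds, we can distribute the final units of both sexes over the $R$ rooms. This gives the required assignment.

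Finally, every room formula has a profile $X$ with $F(X)\le1$ and $|X|\ge\delta(F)+1$. For a variable, take $\mathbf e_i$. For a sum, take the profile of the deeper summand. For a maximum, add the two profiles, and for a division, double the profile. Since perfect profiles have size at most $c$, we get $\delta(F)\le c-1$. ∎

### 6.2 From the exchange property to room formulas

In this subsection, $\mathcal H$ is any finite hereditary family with the exchange property. Let $\kappa_i\ge 1$ be the largest integer with $\kappa_i\mathbf e_i\in\mathcal H$. Two distinct types $i,j$ are *independent* if $\kappa_i\mathbf e_i+\kappa_j\mathbf e_j\in\mathcal H$. Otherwise they *compete*.

For $Y\in\mathcal H$ with $Y_i=Y_j=0$, the *$(i,j)$-slice at $Y$* is
$$\{(x,y)\in\mathbb N_0^2: Y+x\mathbf e_i+y\mathbf e_j\in\mathcal H\}.$$
We call its maximal points *corners*.

**Lemma 8.** *Let $i,j$ be distinct types.*

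1. *If they are independent, every $(i,j)$-slice has only one corner.*
2. *If they compete, there is a common divisor $m=m_{ij}$ of $\kappa_i$ and $\kappa_j$ such that the corners of the slice at $0$ are*
$$\big(\ell\kappa_i/m,\ (m-\ell)\kappa_j/m\big),\qquad \ell=0,\dots,m.$$
*In every $(i,j)$-slice, any two corners differ by an integer multiple of $(\kappa_i/m,-\kappa_j/m)$.*

*Proof.* Let $\Lambda$ be the slice at $0$, and let $P,P'$ be corners of the slice at some $Y$. We identify points with profiles on the types $i,j$. If $V\in\Lambda$ and $V+P-P'\ge0$, then $V+P-P'\in\Lambda$, by the exchange property with $U=Y+P$ and $L=Y+P'$. The same holds for the reverse shift. Hence such a shift also maps a corner of $\Lambda$ to a corner, provided the result is nonnegative. Up to sign, distinct corners differ by a vector $(g,-h)$ with $0<g\le\kappa_i$ and $0<h\le\kappa_j$.

If $i,j$ are independent, shifting $(\kappa_i,\kappa_j)$ by such a vector would give a point of $\Lambda$ with first coordinate above $\kappa_i$. This proves the first claim.

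Let $i,j$ compete, and let $x<\kappa_i$ be maximal with $U:=(x,\kappa_j)\in\Lambda$. Suppose $x\ge1$. Choose $L\ge(x+1,0)$ maximal in $2U$. Then $L_j<\kappa_j$, so $2U-L$ contains more than $\kappa_j$ patients of type $j$. This contradicts the exchange property. Thus $(0,\kappa_j)$ is a corner of $\Lambda$, and by symmetry so is $(\kappa_i,0)$.

Among all differences $(g,-h)$ of two corners of a common slice, choose one with least $g>0$. Shift any corner of $\Lambda$ by $(-g,h)$ until its first coordinate is below $g$. By the choice of $g$, the result is $(0,\kappa_j)$. So all corners of $\Lambda$ have the form $(\ell g,\kappa_j-\ell h)$. In particular, the corner $(\kappa_i,0)$ gives $\kappa_i=mg$ and $\kappa_j=mh$ for an integer $m$. Shifting forwards from $(0,\kappa_j)$ shows that all $\ell=0,\dots,m$ occur.

For any other difference $(g',-h')$ with $g'>0$, the point $(g',\kappa_j-h')$ is a corner of $\Lambda$. Hence $(g',-h')$ is a multiple of $(g,-h)$. ∎

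Call a minimal profile outside $\mathcal H$ a *circuit*. We record two consequences of Lemma 8.

**(A)** *The types in a circuit compete pairwise.* Suppose a circuit $W$ contains independent types $i,j$. Then $W-\mathbf e_i$ and $W-\mathbf e_j$ lie in one slice, and its unique corner shows $W\in\mathcal H$, a contradiction.

**(B)** *Let $i,j$ compete with $\kappa_i=\kappa_j=m_{ij}$. Suppose that $X+\mathbf e_i\in\mathcal H$ and that every type in $X$ equals $i$ or competes with $i$. Then $X+\mathbf e_j\in\mathcal H$.* This is the exchange property with $U=X+\mathbf e_i$, $V=(\kappa_i-1)\mathbf e_i+\mathbf e_j$ and $L=\kappa_i\mathbf e_i$.

**Lemma 9.** *Let $i$ compete with $j$ and $k$, and let $m_{ij}>m_{ik}$. Then $j$ competes with $k$, we have $m_{jk}=m_{ik}$, and $m_{ik}$ divides $m_{ij}$.*

*Proof.* We measure the number of patients of each type $l$ as a fraction of $\kappa_l$. Let $\beta:=1/m_{ij}$ and $\gamma:=1/m_{ik}$, so that $\beta<\gamma$.

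Consider the $(i,k)$-slice at $\mathbf e_j$. By Lemma 8, its largest first coordinate is $1-\beta$. This exceeds $1-\gamma$ and so leaves no place for type $k$. Hence $(1-\beta,0)$ is a corner, and every corner has the form
$$(1-\beta-\ell\gamma,\ \ell\gamma),\qquad\ell\in\mathbb N_0.\tag{2}$$
The largest second coordinate is therefore some $\ell\gamma\le1-\beta<1$. So $j$ and $k$ compete, and $1-1/m_{jk}=\ell\gamma$. Thus $1/m_{jk}$ is a positive multiple of $\gamma$, which gives $m_{jk}\le m_{ik}<m_{ij}$. We may now exchange the roles of $i$ and $j$ and obtain $m_{ik}\le m_{jk}$.

Next, consider the $(i,j)$-slice at $\mathbf e_k$. Both coordinates have maximum $1-\gamma$. By (2), a perfect profile containing both $j$ and $k$ has at most $1-\beta-\gamma$ of type $i$. So $(1-\gamma,0)$ is a corner. Comparing it with the corner of largest second coordinate shows that $1-\gamma$ is a multiple of $\beta$. Hence $\gamma$ is a multiple of $\beta$. ∎

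**Lemma 10.** *Every finite hereditary family with the exchange property is described by a room formula.*

*Proof.* We use induction on $|\mathcal H|$. We either rescale one type or merge two types.

*Rescaling a type.* For a type $i$, let $g_i$ be the least of $\kappa_i$ and the numbers $\kappa_i/m_{ij}$, where $j$ competes with $i$. By Lemmas 8 and 9, $g_i$ divides all these numbers. Suppose $g_i\ge2$.

For $Y\in\mathcal H$ with $Y_i=0$, let $r(Y):=\max\{x:Y+x\mathbf e_i\in\mathcal H\}$. We claim that $g_i$ divides $r(Y)$. This holds for $Y=0$. Otherwise, let $Y'$ arise from $Y$ by deleting all patients of some type $j$ that occurs in $Y$. Both $r(Y)$ and $r(Y')$ are first coordinates of corners of the $(i,j)$-slice at $Y'$. By Lemma 8 they agree modulo $g_i$, and the claim follows by induction on $|Y|$.

Consequently, rounding $X_i$ up to a multiple of $g_i$ does not affect whether $X\in\mathcal H$. Let $\mathcal H'$ consist of the profiles that belong to $\mathcal H$ after their $i$-th entry is multiplied by $g_i$. This family is hereditary and smaller than $\mathcal H$. By the rounding property, the multiplication preserves maximality, so $\mathcal H'$ has the exchange property. We take a formula for $\mathcal H'$ and replace $x_i$ by $\lceil x_i/g_i\rceil$.

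From now on, let $g_i=1$ for all $i$. If there is only one type, then $x_i$ describes $\mathcal H$. So let $|\Theta|\ge2$.

*Finding two types to merge.* Let $\kappa:=\max_i\kappa_i$. Call a competing pair $i,j$ *tight* if $m_{ij}=\kappa$; this implies $\kappa_i=\kappa_j=\kappa$. If $\kappa=1$, let $Q:=\Theta$. If $\kappa\ge2$, a tight pair exists, because $g_i=1$ for a type with $\kappa_i=\kappa$. In that case, let $Q$ be a connected component of the graph of tight pairs with $|Q|\ge2$. We claim:

- every competing pair within $Q$ is tight;
- every type outside $Q$ competes with all types of $Q$ or with none.

This is clear for $\kappa=1$. For $\kappa\ge2$, suppose $i\in Q$ competes with $k$ and $m_{ik}<\kappa$. Every tight partner $j$ of $i$ differs from $k$. By Lemma 9, it competes with $k$ and satisfies $m_{jk}<\kappa$. By connectivity, this extends to all of $Q$. So $k$ lies outside $Q$ and competes with all its types, which proves both claims.

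The graph of competing pairs has no induced path $i,j,k,l$. Otherwise, the profiles
$$U=\kappa_i\mathbf e_i+\kappa_k\mathbf e_k,\qquad V=\kappa_j\mathbf e_j+\kappa_l\mathbf e_l,\qquad L=\kappa_i\mathbf e_i+\kappa_l\mathbf e_l$$
would violate the exchange property. We apply the twin property to the subgraph on $Q$. Together with the second claim, it yields distinct $i,j\in Q$ such that every other type of $\Theta$ competes with both or with neither.

The profiles of $\mathcal H$ without type $j$ form a smaller hereditary family on $\Theta\setminus\{j\}$ with the exchange property. Let $F'$ describe it.

*Case 1: $i$ and $j$ compete.* Let $X+\mathbf e_i\in\mathcal H$ and suppose $X+\mathbf e_j\notin\mathcal H$. Then there is a circuit $X'+\mathbf e_j$ with $X'\le X$. By (A) and the choice of $i,j$, every type in $X'$ equals $i$ or competes with $i$. Now (B) gives $X'+\mathbf e_j\in\mathcal H$, a contradiction.

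The same holds with $i$ and $j$ exchanged, so the two types are interchangeable. We replace $x_i$ by $x_i+x_j$ in $F'$.

*Case 2: $i$ and $j$ are independent.* Let $Y_i=Y_j=0$ and $Y+x\mathbf e_i\in\mathcal H$, and suppose $Y+x\mathbf e_j\notin\mathcal H$. Then there is a circuit $Y'+x'\mathbf e_j$ with $Y'\le Y$ and $1\le x'\le x$. We have $Y'\ne0$ because $x'\le\kappa$. By (A), the types in $Y'$ compete with each other and with $j$, and hence with $i$.

We choose $k\in Q$ as follows. If $Y'$ contains a type of $Q$, let $k$ be such a type. Otherwise $Q\ne\Theta$, so $\kappa\ge2$, and we let $k$ be a tight partner of $i$. By the two claims, in both cases $k$ forms tight pairs with $i$ and $j$, and every type in $Y'$ equals $k$ or competes with $k$.

Start from $Y'+x'\mathbf e_i\in\mathcal H$. By (B), we can replace the $x'$ patients of type $i$ by patients of type $k$, one at a time. Then we can replace these by patients of type $j$. This gives $Y'+x'\mathbf e_j\in\mathcal H$, a contradiction.

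By symmetry, $Y+x\mathbf e_i\in\mathcal H$ if and only if $Y+x\mathbf e_j\in\mathcal H$. Every $(i,j)$-slice has a single corner, so it is a square. We replace $x_i$ by $\max\{x_i,x_j\}$ in $F'$. ∎

### 6.3 The classification

*First fit* treats a list of patients of one sex in order and puts each patient into the first room whose profile remains perfect.

**Theorem 11.** *For a hereditary scoring function $w$ and rooms of capacity $c$, the following are equivalent.*

1. *$K(w)$ is finite.*
2. *First fit uses the minimum number of perfect rooms for every list of patients.*
3. *$\mathcal H$ has the exchange property.*
4. *$\mathcal H$ is described by a room formula.*

*If they hold, then $K(w)\le2^{c-1}-1$. Otherwise, for every $T$, there is an instance with two rooms and $w^{\min}=0$ in which every perfect assignment transfers some patient at least $(T-1)/c$ times.*

*Proof.* Assume 1. By Lemma 4, we have $\chi(Z-L)\le\chi(Z)-1$ whenever $L$ is maximal in $Z\neq0$. First fit fills its first room with such a maximal profile and acts on the remaining patients as first fit again. So 2 follows by induction.

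If the exchange property fails for $U,V,L$, list the patients of $U+V$ with those of $L$ first. First fit then needs at least three rooms, although two suffice. Hence 2 implies 3.

Lemma 10 shows that 3 implies 4. Lemma 7 shows that 4 implies 1 with the stated bound. The last statement is Lemma 4 for a violation of the exchange property. ∎

For the settings of [1], the criterion takes a simple form. The *compatibility graph* on $\Theta$ has an edge $ij$, possibly a loop, if $\mathbf e_i+\mathbf e_j\in\mathcal H$.

**Corollary 12.** *Let $w$ be hereditary.*

1. *Let $c=2$. If every component of the compatibility graph is a single vertex, a complete graph with all loops, or a complete bipartite graph without loops, then $K(w)\le1$. Otherwise $K(w)=\infty$.*
2. *Let $c\ge2$. Suppose that patients of equal type are compatible and that a room is perfect exactly if its patients are pairwise compatible. If compatibility is transitive, then $K(w)=1$. Otherwise $K(w)=\infty$.*

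*Proof.* For $c=2$, a describing formula has depth at most one and admits no profile of size three. It is therefore a sum of terms $x_i$, $\lceil S/2\rceil$ and $\max\{S,S'\}$, where $S$ and $S'$ are sums of variables. These terms correspond exactly to the listed components. Theorem 11 and Lemma 7 give the first claim.

In the second claim, a transitive relation divides the types into classes, and Theorem 3 applies. Otherwise, some type $j$ is compatible with two incompatible types $i$ and $k$. Then $U=c\,\mathbf e_i$, $V=\mathbf e_j+(c-1)\mathbf e_k$ and $L=(c-1)\mathbf e_i+\mathbf e_j$ violate the exchange property. ∎

Thus a bounded age difference, which is not transitive, can force arbitrarily many transfers. By the first claim, so can the rule mentioned in [1] that two patients with asthma should not share a room, if all other pairs are allowed.

## 7 Limits of the guarantee

### 7.1 Larger rooms can need more transfers

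For double rooms, $K(w)$ is at most one or infinite. For larger rooms this is no longer true, and the bound in Theorem 11 must depend on $c$.

**Theorem 13.** *For every $c\ge2$, there is a hereditary scoring function with $c-1\le K(w)<\infty$.*

*Proof.* Let $D:=2^{c-2}$. The residue classes of the integers modulo $2^\ell$, for $\ell=0,\dots,c-2$, form a complete binary tree under inclusion. The subtree of a node $v$ at level $\ell$ has $s_v:=2D/2^\ell-1$ nodes.

Every node $v$ has an *anchor* type with variable $y_v$. Every leaf also has a *visitor* type with variable $x_v$. Define
$$F_v:=\begin{cases}\max\{y_v,x_v\}&\text{if $v$ is a leaf},\\ \max\{y_v,F_{v'}+F_{v''}\}&\text{if $v$ has children }v',v''.\end{cases}$$
Let $w(X)=0$ if $F_{\mathrm{root}}(X)\le1$, and $w(X)=1$ otherwise. A profile is perfect exactly if no type occurs twice and all its nodes lie on one path from the root to a leaf. It then has at most $c$ patients and at most one visitor. By Lemma 7, $K(w)$ is finite.

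*The instance.* There are $2D$ rooms. For every node $v$, exactly $s_v$ female anchors of its type stay throughout. The female visitors are numbered by integers, and visitor $n$ has the type of the leaf containing $n$. We call her a $v$-visitor if $n\in v$. Besides the anchors, the following patients are present:

- in period $2t-1$, the visitors $t+1,\dots,t+2D-1$ and a man who stays only for this period;
- in period $2t$, the visitors $t+1,\dots,t+2D$.

In period $2t-1$ with $t\in v$, there are $s_v$ present $v$-visitors. In all other periods there are $s_v+1$. By induction from the leaves, the value of $F_v$ on the present women equals this number. So (1) holds and $w^{\min}=0$.

*The rooms.* Suppose a perfect assignment transfers everybody at most $c-2$ times. The number of anchors does not depend on $T$. For large $T$, there are therefore $N:=2cD$ consecutive values of $t$ during whose periods no anchor moves. We consider only these periods.

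Let $\mathcal R_v$ be the set of rooms holding an anchor from the subtree of $v$. Then $|\mathcal R_v|\ge s_v$. In odd periods, every room except the man's holds exactly one visitor, and in $\mathcal R_v$ she must be a $v$-visitor. Taking $t\in v$ shows that $|\mathcal R_v|=s_v$ and that the $v$-visitors occupy exactly $\mathcal R_v$ in period $2t-1$.

For an inner node $v$, the sets $\mathcal R_{v'}$ and $\mathcal R_{v''}$ are disjoint and cover all of $\mathcal R_v$ except one room $r_v$. For a leaf, let $r_v$ be the only room of $\mathcal R_v$. The rooms $r_v$ are distinct, and one further room $r_*$ lies outside $\mathcal R_{\mathrm{root}}$.

*Counting.* A *sojourn* is a maximal interval that a visitor spends in one room. Let $v$ have level $\ell$, and consider period $2t-1$ with $t\in v$. If $v$ is an inner node, the visitor in $r_v$ belongs to the child that does not contain $t$. This child alternates as $t$ runs through $v$. If $v$ is a leaf, the visitor in $r_v$ is $t+D$. In both cases, $r_v$ sees at least $N/2^\ell$ sojourns. So each of the $c-1$ levels contributes at least $N$.

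The room $r_*$ holds a visitor in every even period and a man in every odd period. It contributes $N$ more sojourns. The considered periods involve $N+2D-1$ visitors with at most $c-1$ sojourns each. Hence
$$cN\le(c-1)(N+2D-1),$$
which contradicts $N=2cD$. ∎

### 7.2 Instances without a perfect fit

We finally drop the assumption $w^{\min}=0$ and allow any real-valued scoring function on profiles.

**Theorem 14.** *A bounded number of transfers per patient suffices to attain $w^{\min}$ in all feasible instances if and only if*
$$w(X)=w(0)+\sum_{i\in\Theta}u_iX_i+\varphi(|X|\bmod c)$$
*for real numbers $u_i$ and a subadditive function $\varphi:\mathbb Z/c\mathbb Z\to\mathbb R$ with $\varphi(0)=0$. In this case, one transfer suffices.*

*Proof.* Suppose a bound exists. Let $|U|,|V|\le c$, and let $L\le U+V$ with $|L|=\min\{c,|U+V|\}$. We claim that
$$w(L)+w(U+V-L)\le w(U)+w(V).\tag{3}$$
Take two rooms and long-stay women with profile $L$. Add one man in each odd period and women with profile $U+V-L$ in each even period. The long-stay women share a room in odd periods. If (3) fails, no optimal assignment keeps them together in even periods. As in Lemma 4, the number of transfers is then unbounded.

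Fix $X$ with $|X|=c-1$, and let $|Y|\le c-1$. Applying (3) in both directions gives
$$w(X+\mathbf e_j)+w(Y+\mathbf e_i)=w(X+\mathbf e_i)+w(Y+\mathbf e_j).$$
So $w(Y+\mathbf e_i)-w(Y+\mathbf e_j)$ is independent of $Y$ and equals $w(\mathbf e_i)-w(\mathbf e_j)$. Hence, for $|Z|\le c$, the value $w(Z)-w(0)-\sum_iZ_iw(\mathbf e_i)$ is a function $\psi(|Z|)$. Put
$$u_i:=w(\mathbf e_i)+\psi(c)/c,\qquad \varphi(s):=\psi(s)-s\,\psi(c)/c.$$
Then $\varphi(0)=\varphi(c)=0$, and (3) states that $\varphi$ is subadditive modulo $c$.

Conversely, let $w$ have the stated form. In each period, only the terms $\varphi$ depend on the assignment. By subadditivity, their sum is minimal if each sex has at most one partly filled room. The assignment of Theorem 3 with a single class has this property. ∎

Under such a score, swapping two patients of the same sex never changes the total. So every score that distinguishes good from bad roommates in this sense has instances in which $w^{\min}$ needs arbitrarily many transfers of one patient.

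## 8 Conclusion

We determined when the daily optimum of roommate compatibility can be combined with a bound on every patient's transfers in a ward with rooms of equal size. For hereditary scores and instances with a perfect fit, a condition on two rooms decides the question for wards of every size. The scores that satisfy it are exactly those given by room formulas.

For modelling, this is an argument in favour of classes. Whenever a ward can keep its age classes apart on every day, it can do so while moving nobody twice. A bound on the age difference gives no such guarantee.

Several questions remain open. The largest finite value of $K(w)$ is $1$ for double rooms, but for $c\ge3$ we only know that it lies between $c-1$ and $2^{c-1}-1$. Our assignments use knowledge of all stays, and we do not know which guarantees survive in dynamic PRA, where patients become known over time. Finally, Theorem 11 does not cover scores that fail to be hereditary, such as the pre/post-surgery score of [1].

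## References

[1] T. Brandt, C. Büsing, F. Engelhardt. Combinatorial and computational insights about patient-to-room assignment under consideration of roommate compatibility. arXiv:2503.01021, 2025.

[2] T. Brandt, C. Büsing, S. Knust. Structural insights about avoiding transfers in the patient-to-room assignment problem. *Discrete Applied Mathematics*, 2024. Preprint: One transfer per patient suffices: Structural insights about patient-to-room assignment. Optimization Online, 2020.

[3] T. Brandt, C. Büsing, F. Engelhardt. Structural insights and an IP-based solution method for patient-to-room assignment under consideration of single room entitlements. arXiv:2401.00221.

[4] P. Demeester, W. Souffriau, P. De Causmaecker, G. Vanden Berghe. A hybrid tabu search algorithm for automatically assigning patients to beds. *Artificial Intelligence in Medicine* 48 (2010), 61–70.

[5] M. Alicherry, R. Bhatia. Line system design and a generalized coloring problem. *ESA*, 2003.

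[6] V. Kumar, A. Rudra. Approximation algorithms for wavelength assignment. *FSTTCS*, 2005.

[7] A. Gupta, G. Guruganesh, A. Kumar, D. Wajc. Fully-dynamic bin packing with limited repacking. arXiv:1711.02078.

[8] J. Matuschke, U. Schmidt-Kraepelin, J. Verschae. Maintaining perfect matchings at low cost. arXiv:1811.10580.

[9] S. Bhore, A. Filtser, C. D. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. arXiv:2310.14078.

[10] M. de Berg, U. Schmidt-Kraepelin, A.-O. Stef. On the stability of minimum-weight perfect matching on the line. arXiv:2607.16137.

[11] C. A. Christen, S. M. Selkow. Some perfect coloring properties of graphs. *Journal of Combinatorial Theory, Series B* 27 (1979), 49–59.

[12] E. G. Coffman Jr., M. R. Garey, D. S. Johnson. Bin packing with divisible item sizes. *Journal of Complexity* 3 (1987), 406–428.

[13] D. G. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics* 3 (1981), 163–174.
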